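# A Convolution Theorem for Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal inference gives confidence sets that are valid in finite samples but conservative. One may try to repair them by changing the estimator or the split ratio, or by cross-fitting, subsampling, voting or randomizing the threshold. This manuscript determines what these devices can achieve in any combination. In a regular model, the probability of excluding a point near the efficient estimator is asymptotically at most $\alpha$ times the likelihood ratio of a Gaussian convolution. For concave log-likelihoods, every such bound is attained by subsampling with a randomly perturbed maximum likelihood estimator. This gives the sharp limits on coverage, radius and expected volume, and the exact cost of nuisance parameters. A uniformly exact universal confidence set is locally uninformative. Extreme conservativeness is unavoidable in dimension $d$ once the held-out fraction is much larger than $d^{-1/2}$. For a 95% interval, the best attainable efficiency is 71.4%.

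*Keywords—* Universal Inference, Convolution Theorem, E-values, Sample Splitting, Efficiency Bound, Nuisance Parameters

## 1 Introduction

Wasserman et al. (2020) showed that one likelihood ratio suffices to build a valid confidence set in any dominated model. Let $X=(X_1,\dots,X_n)$ be IID with density $p_\theta$, and write $p_\theta(X_A)=\prod_{i\in A}p_\theta(X_i)$. An estimator $\tilde\theta$ is fitted on a training set $S$, and one reports

$$\{\theta:\ p_{\tilde\theta}(X_{S^c})/p_\theta(X_{S^c})<1/\alpha\}.\tag{1}$$

The estimator and the split are arbitrary, and the ratio may be averaged over many splits.

The price of this freedom has been computed one procedure at a time. Strieder and Drton (2022) optimize the split ratio, and Tse and Davison (2022) document the loss caused by nuisance parameters. Dunn et al. (2023) compare several variants for a Gaussian mean and find that subsampling gives the smallest sets. Larsson et al. (2025) and Hao and Grünwald (2024) compare the underlying e-value with log-optimal ones.

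The closest work is Takatsu (2025), who obtains the limiting coverage of (1) for a general consistent estimator. In a correct regular model it is at least $\Phi(\sqrt{2\log(1/\alpha)})$, and it tends to one when the estimator is slower than root-$n$. The latter behavior is termed *extreme conservativeness*. That paper also suggests, without proof, that the phenomenon is largely unavoidable and is not cured by cross-fitting, randomization (Ramdas and Manole, 2023) or majority voting (Gasparin and Ramdas, 2024).

To decide this, one needs a bound that holds for all variants at once. A central limit theorem for one split does not provide it, since an average over splits can be dominated by exponentially rare ones. We use a different observation. The split likelihood ratio is the density, relative to the true law, of a data set whose held-out part has been erased and redrawn. The redrawing does not use $\theta$, so it cannot add information about $\theta$. Every lower bound for estimation therefore constrains universal inference.

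Reading an e-value as the density of an implied alternative is a familiar idea (Shafer, 2021). What matters here is that a single mechanism generates these alternatives for all $\theta$. The resulting theorem is an analogue of the convolution theorem of Hájek (1970), and we borrow the Bayesian proof of that theorem (van der Vaart, 1998, Chapter 8).

The contributions are as follows. (1) We give two obstructions to exact coverage that need no regularity. (2) We prove the convolution theorem and its converse. (3) We derive sharp bounds on coverage, radius and volume, with procedures that attain them and improve on the subsampled sets of Dunn et al. (2023). (4) We find the exact cost of nuisance parameters, and show that it depends on whether one profiles before or after averaging.

## 2 Definitions and Main Claims

Fix $\alpha\in(0,1)$ and a dominated model $\{p_\theta:\theta\in\Theta\}$.

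**Definition 1.** A *scheme* is a random pair $(S,q)$ that is independent of $X$ and whose law does not depend on $\theta$. Here $S\subseteq\{1,\dots,n\}$, and $q(\cdot\mid x_S)$ is a probability density for the remaining observations. Put

$$T(\theta)=\frac{q(X_{S^c}\mid X_S)}{p_\theta(X_{S^c})},\qquad U(\theta)=\mathbb E[T(\theta)\mid X].$$

**Definition 2.** A possibly randomized confidence set $\mathrm{CI}$ is *universal* if there is a scheme such that, for every $\theta$,

$$\mathbb P(\theta\notin \mathrm{CI}\mid X)\le\alpha\, U(\theta)\qquad P_\theta\text{-almost surely}.\tag{2}$$

To see how much this covers, take split statistics $T_1,\dots,T_B$ with average $\bar T$, and let the scheme select one of them uniformly. Markov's inequality, applied conditionally on $X$, shows that the following sets are universal.

- The set $\{\bar T<1/\alpha\}$. This includes the split, cross-fit, $K$-fold, subsampled and all-splits sets, with plug-in, Bayes predictive or sequentially updated numerators.
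- The randomized set $\{\bar T<\zeta/\alpha\}$, where $\zeta$ is independent and uniform on $(0,1)$.
- The majority vote of $B$ split sets at level $\alpha/2$, since it excludes $\theta$ only if $\bar T(\theta)\ge1/\alpha$.
- Any superset of a universal set.

The running-average rules of Ramdas and Manole (2023) also satisfy (2), by their exchangeable Markov inequality.

**Definition 3.** A sequence of universal sets has *training fraction* $\kappa\in(0,1]$ if $|S|\le m_n\le n$ and $m_n/n\to\kappa$. Every sequence qualifies with $\kappa=1$. It is of *plug-in type* if in addition $\kappa<1$, $|S|=m_n$ and $q=p_{\tilde\theta}(x_{S^c})$, for a consistent and possibly randomized estimator $\tilde\theta$ based on $X_S$. Its *dispersion* is

$$s=\frac1\kappa\quad\text{in general},\qquad s=\frac1\kappa+1-\kappa\quad\text{for plug-in type}.$$

**Main claims.** Let $\gamma=N(0,I_d)$. For a probability measure $\nu$ on $\mathbb R^d$ and $s\ge1$, define

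$$G_{\nu,s}(z)=\frac{d\,(\nu*N(0,sI_d))}{d\gamma}(z)=s^{-d/2}\int\exp\Big(\frac{\|z\|^2}{2}-\frac{\|z-b\|^2}{2s}\Big)\nu(db).$$

This function is log-convex. Let $\varphi(z)$ be the probability that the point $z$ standard errors from the efficient estimator is excluded. Validity alone requires only $\int\varphi\,d\gamma\le\alpha$ in the limit. We show that universal inference obeys the stronger, pointwise restriction

$$\varphi\le\min(1,\alpha G_{\nu,s})\quad\text{for some }\nu,$$

and that equality can be reached for every $\nu$.

**Scope of this manuscript.** We assume a correct model, which is the setting of the finite-sample guarantee. As in (1), the same fits are used for all candidate values of $\theta$. Some restriction of this kind is needed: if $q$ could depend on $\theta$, then $q=p_\theta 1_{A_\theta}/\alpha$ would reproduce any size-$\alpha$ rejection region $A_\theta$. Bets tailored to the candidate value (Martinez-Taboada and Ramdas, 2026) are thus outside the class. We also do not treat intersections over time or other calibrations, such as studentization (Takatsu, 2025) and Gaffke's test (arXiv:2612.37368).

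**Notation.** We write $\tau=1-\kappa$, $x_+=\max(x,0)$, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean norm. All sets and suprema are assumed measurable.

## 3 The Limits of Universal Inference

### 3.1 Conservativeness in Arbitrary Models

Given a scheme, form $X^*$ by keeping $X_S$ and redrawing the other coordinates from $q(\cdot\mid X_S)$.

**Lemma 1.** *For every universal set, every $\theta$ and every measurable $g\ge0$,*

$$\mathbb E_\theta[1\{\theta\notin\mathrm{CI}\}\,g(X)]\le\alpha\,\mathbb E_\theta[g(X^*)].$$

The choice $g=1$ gives validity. Other choices give the following result.

**Theorem 1.** *Let $\mathrm{CI}$ be universal in an arbitrary dominated model.*

*(i) Suppose $\mathrm{CI}$ is not randomized and $\mathbb P_{\theta_n}(\theta_n\notin\mathrm{CI})\to\alpha$. If $P^n_{\theta_n'}$ and $P^n_{\theta_n}$ are mutually contiguous, then*

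$$\mathbb P_{\theta_n}(\theta_n\in\mathrm{CI},\ \theta_n'\notin\mathrm{CI})\to0.$$

*(ii) Suppose $|S|\le m$. Draw $\theta$ from a prior $\pi$, and let $i_j=\log\{p_\theta(X_{1:j})/\int p_t(X_{1:j})\,\pi(dt)\}$. For all $a<b$,*

$$\mathbb P(\theta\notin\mathrm{CI})\le\mathbb P(i_n<b)+\alpha\,\mathbb P(i_m>a)+\alpha e^{a-b}.$$

Both results are proved in Section S.1. Part (i) says that an exact set which covers the truth also covers any given contiguous alternative.

Part (ii) says that extreme conservativeness occurs on average whenever the full sample carries visibly more information than the training sample. For example, take $d$ independent copies of any model and prior with $\mathbb E\,i_m<\mathbb E\,i_n<\infty$. By the law of large numbers, the average miscoverage of every universal set tends to zero as $d\to\infty$.

### 3.2 The Convolution Theorem

The lower bounds use only the first condition below. The second is used for attainment.

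**(A1)** $\Theta\subseteq\mathbb R^d$ is open. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular information $\mathcal I$.

**(A2)** $\Theta$ is convex, $\theta\mapsto\log p_\theta(x)$ is finite and concave, and $\mathcal I$ has a consistent estimator.

Both hold in minimal exponential families on an open convex set of natural parameters. Let $J$ be the lower triangular Cholesky factor of $\mathcal I^{-1}$, and put

$$\theta_h=\theta_0+n^{-1/2}Jh,\qquad Z_A=n^{-1/2}\sum_{i\in A}J^\top\dot\ell(X_i),\qquad Z_n=Z_{\{1,\dots,n\}}.$$

Every efficient estimator equals $\theta_{Z_n}+o_P(n^{-1/2})$.

An arbitrary estimator can be tuned to the single point $\theta_0$, so we average over a shrinking neighborhood, as in local minimax theory. Under $\mathbb P_{n,\sigma}$, draw $h\sim N(0,\sigma^2I_d)$ and then $X\sim P^n_{\theta_h}$. On the vanishing event $\theta_h\notin\Theta$, use $\theta_0$ instead. Write $\operatorname{Lim}=\limsup_{\sigma\to\infty}\limsup_{n\to\infty}$. The *profile* of a confidence set is

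$$\varphi_{n,\sigma}(z)=\mathbb P_{n,\sigma}(\theta_{Z_n+z}\notin\mathrm{CI}).$$

**Theorem 2.** *Assume (A1). Every sequence of universal sets with dispersion $s$ satisfies*

$$\operatorname{Lim}\Big[\inf_\nu\int(\varphi_{n,\sigma}-\alpha G_{\nu,s})_+\,d\gamma\Big]=0,$$

*where the infimum is over probability measures on $\mathbb R^d$.*

The proof is in Section S.2. No condition is placed on the number of splits, their weights, or the rate or regularity of the estimator.

For the converse, fix $\kappa<1$ and $\nu$. Draw $B_n\to\infty$ independent pairs $(S_j,b_j)$. Here $S_j$ is uniform among sets of size $\lfloor\kappa n\rfloor$, and $b_j\sim\nu$ is independent of $S_j$. Compute the maximum likelihood estimator (MLE) $\hat\theta_j$ and a consistent estimator $\hat J_j$ from $X_{S_j}$, and set

$$\tilde\theta_j=\hat\theta_j-\frac{\hat J_jb_j}{\tau\sqrt n},\qquad \bar T(\theta)=\frac1{B_n}\sum_{j=1}^{B_n}\frac{p_{\tilde\theta_j}(X_{S_j^c})}{p_\theta(X_{S_j^c})}.\tag{3}$$

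If $\tilde\theta_j$ is undefined or outside $\Theta$, replace it by any fixed point of $\Theta$.

**Theorem 3.** *Assume (A1) and (A2), and let $s=1/\kappa+1-\kappa$. For every $M$,*

$$\sup_{\|z\|\le M}\big|\bar T(\theta_{Z_n+z})-G_{\nu,s}(z)\big|\to0$$

*in probability under $P_{\theta_0}$ and under each $\mathbb P_{n,\sigma}$. Hence the universal set $\{\bar T<\zeta/\alpha\}$ has limiting profile $\min(1,\alpha G_{\nu,s})$. The same holds with $s=1$ if $\kappa=\kappa_n\to1$ sufficiently slowly.*

The proof is in Section S.3. Taking $\kappa=1/2$ and $\nu=\delta_0$ gives $(2/5)^{d/2}e^{3\|z\|^2/10}$, the expression found by Dunn et al. (2023) for a Gaussian mean.

Below, *attained* means attained by (3) under (A2). This applies to plug-in sets with any $\kappa<1$, and to the class of all universal sets, for which $s=1$.

**Corollary 1 (Coverage).** *Assume (A1), and consider universal sets with dispersion $s$.*

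*(i) The miscoverage satisfies*

$$\operatorname{Lim}\mathbb P_{n,\sigma}(\theta_h\notin\mathrm{CI})\le\beta^*:=\inf_{x\ge0}\big\{\mathbb P(\chi^2_d>x)+\alpha\,\mathbb P(s\chi_d^2\le x)\big\}.$$

*The value $\beta^*$ is attained, and*

$$\frac\alpha2\Big(\frac{4s}{(1+s)^2}\Big)^{d/2}\le\beta^*\le\sqrt\alpha\,\Big(\frac{4s}{(1+s)^2}\Big)^{d/4}.$$

*(ii) If the miscoverage tends to $\alpha$ uniformly near $\theta_0$, then $s=1$ and $\operatorname{Lim}\int|\varphi_{n,\sigma}-\alpha|\,d\gamma=0$.*

*(iii) If the set has a nonrandom limiting shape $K$, meaning $\operatorname{Lim}\int|\varphi_{n,\sigma}-1_{K^c}|\,d\gamma=0$, then its coverage $\gamma(K)$ is at least $\Phi(\sqrt{2\log(1/\alpha)})$.*

By (i), $\beta^*\to0$ exactly when $(s-1)\sqrt d\to\infty$. At a fixed split ratio, the miscoverage is exponentially small in $d$ for every estimator and every way of combining splits.

By (ii), a uniformly exact set excludes each nearby point with probability $\alpha$, however many standard errors away it lies. By (iii), the single-split constant of Takatsu (2025) also bounds every variant that removes the randomness of the shape.

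We next consider size. Define the radius and the standardized volume by

$$R_n=\sup\{\|z\|:\theta_{Z_n+z}\in\mathrm{CI}\},\qquad \mathrm{Vol}_n=\mathrm{Leb}\{z:\theta_{Z_n+z}\in\mathrm{CI}\},$$

with $R_n=0$ for an empty set. Let $\nu_\rho$ be uniform on the sphere of radius $\rho$, and let $H(r)=\sup_{\rho\ge0}G_{\nu_\rho,s}(re_1)$ for a unit vector $e_1$. Let $r^*$ be the unique positive solution of $H(r^*)=1/\alpha$.

**Corollary 2 (Efficiency).** *Assume (A1), and consider universal sets with dispersion $s$.*

*(i) For every $r\ge0$, $\operatorname{Lim}\mathbb P_{n,\sigma}(R_n\le r)\le\alpha H(r)$. In particular, $\mathbb P_{\theta_0}(R_n\le r)\to1$ forces $r\ge r^*$. The limit $R_n\to r^*$ is attained by $\{\bar T<1/\alpha\}$.*

*(ii) The expected volume satisfies*

$$\liminf_{\sigma\to\infty}\liminf_{n\to\infty}\mathbb E_{n,\sigma}[\mathrm{Vol}_n]\ge v^*:=\min_\nu\int(1-\alpha G_{\nu,s}(z))_+\,dz.$$

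*This is attained by $\{\bar T<\zeta/\alpha\}$, in the sense that its volume converges in law to a variable with mean $v^*$.*

Both corollaries are proved in Section S.4. The table evaluates the formulas for $d=1$ and $\alpha=0.05$. Efficiency is the squared ratio of the Wald half-length to the listed one.

| Procedure | Half-length in standard errors | Efficiency |
|---|---|---|
| Wald interval | 1.960 | 100% |
| Best universal set, expected length | 2.319 | 71.4% |
| Best universal set, fixed radius | 2.716 | 52.1% |
| Best plug-in set with half splits, fixed radius | 2.88 | 46% |
| Subsampled MLE with half splits | 3.39 | 33% |

**Remark 1 (Choice of estimator and split).** The last two rows show that the MLE need not be the best estimator to plug in. The split ratio matters in high dimension. Half-split subsampling of the MLE has squared radius asymptotic to $\frac53\log(\frac52)\,d\approx1.53\,d$. For $s=1$, a Gaussian choice of $\nu$ gives

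$$(r^*)^2\le d+2\sqrt{d\log(1/\alpha)}+2\log(1/\alpha).$$

Small held-out sets thus recover the leading term $d$ of the Wald ball. We do not study how many splits they require.

### 3.3 Nuisance Parameters

Now let $\theta=(\psi,\eta)\in\mathbb R^d\times\mathbb R^k$, and let $\mathrm{CI}$ be a confidence set for $\psi$. Since $J$ is lower triangular, $\psi(\theta_h)$ depends only on the first $d$ coordinates of $h$. The profile is now

$$\varphi_{n,\sigma}(z)=\mathbb P_{n,\sigma}\big(\psi(\theta_{Z_n+(z,0)})\notin\mathrm{CI}\big),\qquad z\in\mathbb R^d.$$

The nuisance parameter can be eliminated in two orders:

$$\mathbb P(\psi\notin\mathrm{CI}\mid X)\le\alpha\inf_\eta\mathbb E[T(\psi,\eta)\mid X],\tag{4}$$

$$\mathbb P(\psi\notin\mathrm{CI}\mid X)\le\alpha\,\mathbb E\big[\inf_\eta T(\psi,\eta)\mid X\big].\tag{5}$$

Rule (5) is the usual one, which maximizes the held-out likelihood in each split.

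**Theorem 4.** *Assume (A1) in dimension $d+k$. Theorem 2, Corollary 1(i) and Corollary 2 hold for $\psi$ in dimension $d$, with $\alpha$ replaced by*

$$\alpha s^{-k/2}\ \text{ under (4)},\qquad \alpha\Big(\frac{\kappa}{1+\kappa}\Big)^{k/2}\ \text{ under (5) for plug-in type}.$$

*Under (A2), both bounds are attained by profiling (3) in the corresponding order, with perturbation law $\nu\otimes\delta_0$.*

The proof is in Section S.5. Since $H(r)\le e^{r^2/2}$, a plug-in set obeying (5) has $(r^*)^2\ge2\log(1/\alpha)+k\log2$. No estimator, fixed split ratio or averaging rule therefore removes the loss observed by Tse and Davison (2022). Under (4), the factor $s^{-k/2}$ tends to one as $\kappa\to1$. Averaging before profiling removes the asymptotic cost of any fixed number of nuisance parameters.

## 4 Illustration — Linear Regression

Corollary 1 lets $n$ grow before $d$. For linear regression, the example of Takatsu (2025), the same argument works in finite samples.

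Let $Y_i=\theta^\top x_i+\epsilon_i$, with independent standard normal errors that are independent of the design. The covariates $x_i\in\mathbb R^d$ are IID from any law for which the design has full rank almost surely. Likelihoods and numerators are conditional on the design, and $S$ is independent of the data.

**Theorem 5.** *Let $1\le d\le n$ and $\kappa<1$. Every universal set with $|S|\le\kappa n$ satisfies*

$$\limsup_{\sigma\to\infty}\int\mathbb P_\theta(\theta\notin\mathrm{CI})\,N(0,\sigma^2I_d)(d\theta)\le\sqrt\alpha\,\exp\Big(-\frac{(1-\kappa)^2d}{40}\Big).$$

*If the procedure is equivariant under shifts of $\theta$, the bound holds at every $\theta$.*

The proof is in Section S.6. Takatsu's simulations show the coverage of a single split rising to one as $d$ grows. By Theorem 5, this happens for every set in Definition 2 with a fixed $\kappa<1$, including when $d$ is proportional to $n$.

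## 5 Summary and Conclusions

Universal confidence sets are conservative because one parameter-free resampling rule must certify the exclusion of every candidate value. In regular models, this restricts their profiles to lie below Gaussian convolutions, and subsampling reaches every such limit. The best estimator, split ratio and order of profiling can then be read from a single formula.

Exact and efficient inference requires leaving the class, either by adapting the numerator to the candidate value or by changing the calibration. Lemma 1 also holds in singular and nonparametric models, where the sharp constants remain to be found.

## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Dunn, R., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2023). Gaussian universal likelihood ratio testing. *Biometrika* 110.
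- *Gaffke likelihood ratio test and universal inference* (2026). arXiv:2612.37368.
- Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
- Gozlan, N., Madiman, M., Roberto, C. and Samson, P.-M. (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.
- Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14.
- Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.
- Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.
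- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
- Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.
- Shafer, G. (2021). Testing by betting. *J. Roy. Statist. Soc. A* 184.
- Strieder, D. and Drton, M. (2022). On the choice of the splitting ratio for the split likelihood ratio test. *Electron. J. Stat.* 16.
- Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.
- Tse, T. and Davison, A. C. (2022). A note on universal inference. *Stat* 11.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40.
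- Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci.* 117.

# Supplement to "A Convolution Theorem for Universal Inference"

The standard facts (F1)–(F4) and Lemma 2 are stated in Section S.7.

We repeatedly use the following representation. If $|S|\le m$, then $X^*$ can be generated from $Y=X_{1:m}$ and independent randomness: place the first $|S|$ entries of $Y$ in the positions $S$, and draw the rest from $q$. Under any prior, $X^*$ and the parameter are then independent given $Y$.

## S.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\mu$ be the dominating measure. By (2), the left side is at most

$$\alpha\,\mathbb E_\theta[T(\theta)g(X)]\le\alpha\,\mathbb E\int g(x)\,p_\theta(x_S)\,q(x_{S^c}\mid x_S)\,\mu^n(dx)=\alpha\,\mathbb E_\theta[g(X^*)].\qquad∎$$

**Proof of Theorem 1.** (i) Apply Lemma 1 at $\theta_n$ with $g(x)=1\{\theta_n\notin\mathrm{CI}(x)\}$. This gives $\mathbb P_{\theta_n}(\theta_n\in\mathrm{CI}(X^*))\to0$. The conditional law of $X^*$ given $X$ is parameter-free, so contiguity gives $\mathbb P_{\theta_n'}(\theta_n\in\mathrm{CI}(X^*))\to0$.

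Now apply Lemma 1 at $\theta_n'$ with $g(x)=1\{\theta_n\in\mathrm{CI}(x)\}$. We obtain $\mathbb P_{\theta_n'}(\theta_n\in\mathrm{CI},\theta_n'\notin\mathrm{CI})\to0$. Contiguity in the other direction completes the proof.

(ii) We use the information-spectrum argument of Verdú and Han (1994). Let $\bar p(x)=\int p_t(x)\pi(dt)$. Put $C(x)=\{\theta:p_\theta(x)\ge e^b\bar p(x)\}$ if $0<\bar p(x)<\infty$, and $C(x)=\emptyset$ otherwise. Then $\pi(C(x))\le e^{-b}$ for every $x$. Lemma 1 gives

$$\mathbb P(\theta\notin\mathrm{CI})\le\mathbb P(i_n<b)+\alpha\,\mathbb P(\theta\in C(X^*)).$$

Given $(Y,X^*)$, the parameter has density $e^{i_m}$ with respect to $\pi$. Hence $\mathbb P(\theta\in C(X^*),\,i_m\le a)\le e^{a-b}$. ∎

## S.2 Proof of Theorem 2

Probabilities are under $\mathbb P_{n,\sigma}$. The symbol $\varepsilon_{n,\sigma}$ denotes an error with $\operatorname{Lim}|\varepsilon_{n,\sigma}|=0$, uniformly over measurable $g:\mathbb R^d\to[0,1]$. Lemma 2 with $m=n$ gives

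$$\int g\,\varphi_{n,\sigma}\,d\gamma=\mathbb E[1\{\theta_h\notin\mathrm{CI}\}\,g(h-Z_n)]+\varepsilon_{n,\sigma}.\tag{E.1}$$

It suffices to bound the expectation by $\alpha\int gG_{\nu,s}\,d\gamma+\varepsilon_{n,\sigma}$ for some $\nu=\nu_{n,\sigma}$ that does not depend on $g$. The theorem then follows by taking $g=1\{\varphi_{n,\sigma}>\alpha G_{\nu,s}\}$.

**General schemes.** Let $Z^*$ be $Z_n$ evaluated at $X^*$. By Lemma 1, the expectation in (E.1) is at most $\alpha\,\mathbb E\,g(h-Z^*)+\varepsilon_{n,\sigma}$. The variables $h$ and $Z^*$ are independent given $Y$. Lemma 2 therefore lets us replace $h$ by $\bar h+\kappa^{-1/2}W$, where $W\sim\gamma$ is independent of everything else. The required bound follows with $s=1/\kappa$ and $\nu$ the law of $\bar h-Z^*$.

**Plug-in schemes.** Define $u$ by $\tilde\theta=\theta_u$. Write $Z^*=Z_Y+V$, where $Z_Y$ and $V$ are the contributions of the kept and the redrawn observations.

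We first discard large $u$. Truncating and centering the score gives a bounded $\mathbb R^d$-valued $f$ with $P_{\theta_0}f=0$ and $P_{\theta_0}[f\dot\ell^\top]$ nonsingular. By (F1), $\|P_\theta f\|\ge c\|\theta-\theta_0\|$ near $\theta_0$ for some $c>0$.

Fix $\sigma$ and $\delta>0$. By contiguity, there is $L$ such that $A=\{x:\|n^{-1/2}\sum_if(x_i)\|\le L\}$ satisfies $\limsup_n\mathbb P(X\notin A)\le\delta$. The training sum is tight, and the conditionally centered redrawn sum has bounded variance. Hence

$$n^{-1/2}\sum_if(X_i^*)=(\tau+o(1))\sqrt n\,P_{\tilde\theta}f+O_P(1).$$

Since $\tilde\theta$ remains consistent by contiguity, there is $M$ with $\limsup_n\mathbb P(X^*\in A,\|u\|>M)\le\delta$. Applying Lemma 1 with the extra factor $1_A$ bounds the expectation in (E.1) by

$$\alpha\,\mathbb E[1\{\|u\|\le M\}\,g(h-Z_Y-V)]+2\delta+o(1).\tag{E.2}$$

Condition on $Y$ and the scheme, and replace $h$ by $\bar h+\kappa^{-1/2}W$ as before. After $W$ is integrated out, the integrand is a bounded Lipschitz function of $V$, with constants depending only on $\kappa$. By (F1), the conditional law of $V$ is within $o(1)$ of $N(\tau u,\tau I_d)$ in the bounded Lipschitz metric, uniformly over $\|u\|\le M$.

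Replace $V$ by this normal variable and drop the indicator. The required bound follows with $s=1/\kappa+\tau$ and $\nu$ the law of $\bar h-Z_Y-\tau u$. This law does not depend on $\delta$, so we may let $\delta\to0$. ∎

## S.3 Proof of Theorem 3

Fix $h$ and work under $P_{\theta_h}$. Put $z_n=h-Z_n$ and $\xi_j=(Z_{S_j}-\kappa Z_n)/\sqrt{\kappa\tau}$. Since $|S_1\cap S_2|/n\to\kappa^2$ in probability, (F1) applied to the four cells determined by $S_1,S_2$ gives

$$(z_n,\xi_1,\xi_2)\Rightarrow N(0,I_{3d}).\tag{E.3}$$

By (F2), $\tilde\theta_j$ has local coordinate $u_j=Z_{S_j}/\kappa-b_j/\tau+o_P(1)$. The $j$th ratio in (3) satisfies

$$\log T_j(\theta_h)=(u_j-h)^\top(Z_{S_j^c}-\tau h)-\tfrac\tau2\|u_j-h\|^2+o_P(1).$$

Thus $T_j(\theta_h)=t(z_n,\xi_j,b_j)+o_P(1)$, where

$$t(z,\xi,b)=\exp\big(a^\top D_2-\tfrac\tau2\|a\|^2\big),\qquad a=D_1/\kappa-b/\tau,$$

$$D_1=-\kappa z+\sqrt{\kappa\tau}\,\xi,\qquad D_2=-\tau z-\sqrt{\kappa\tau}\,\xi.$$

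If $z$ and $\xi$ are independent standard normal vectors, then $D_1\sim N(0,\kappa I_d)$ and $D_2\sim N(0,\tau I_d)$ are independent. The factor $t$ is the likelihood ratio that shifts the conditional mean of $D_2$ to $\tau a$. After this shift,

$$z=-(D_1+D_2)=b-D_1/\kappa-(D_2-\tau a)\sim N(b,sI_d).$$

Consequently, for an independent $b\sim\nu$, we have $\mathbb E[t\mid z]=G_{\nu,s}(z)$ and $\mathbb E\,t=1$.

For $C>0$, the function $G^C(z)=\mathbb E[t\wedge C\mid z]$ is bounded and continuous. Expanding the square and using (E.3) and $B_n\to\infty$ gives

$$\mathbb E\Big(\frac1{B_n}\sum_j(T_j(\theta_h)\wedge C)-G^C(z_n)\Big)^2\to0.$$

Because $\mathbb E\,T_j(\theta_h)\le1$, the discarded part satisfies

$$\limsup_n\mathbb E(T_j(\theta_h)-C)_+\le1-\mathbb E(t\wedge C),$$

which tends to zero as $C\to\infty$. By Dini's theorem, $G^C\uparrow G_{\nu,s}$ locally uniformly. Hence $\bar T(\theta_h)-G_{\nu,s}(h-Z_n)\to0$ in probability under $P_{\theta_h}$, and by contiguity under $P_{\theta_0}$.

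Each $T_j$ is log-convex in $\theta$, so $\bar T$ is convex. Take an almost sure representation of the weakly convergent sequence $(Z_n,(\bar T(\theta_h))_{h\in\mathbb Q^d})$ and apply (F2). This gives locally uniform convergence, which contiguity transfers to $\mathbb P_{n,\sigma}$.

The statement about the profile follows by bounded convergence. Finally, $G_{\nu,s}\to G_{\nu,1}$ locally uniformly as $s\downarrow1$, so a diagonal argument gives the case $s=1$. ∎

## S.4 Proofs of Corollaries 1 and 2

Choose $\sigma_j\to\infty$ and $n_j\to\infty$ along which the iterated limit under study is reached and the errors in Theorem 2 and (E.1) vanish. Pass to a subsequence on which the measures $\nu_j$ converge vaguely. Then $G_{\nu_j,s}$ converges pointwise. After adding any missing mass to the limit, we obtain a probability measure $\nu$ such that, with $G=G_{\nu,s}$,

$$\int(\varphi_j-\alpha G)_+\,d\gamma\to0.\tag{E.4}$$

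By (E.1), the miscoverage is $\int\varphi_j\,d\gamma+o(1)$.

**Proof of Corollary 1.** (i) For a centered ball $B$, (F3) gives

$$\int\min(1,\alpha G)\,d\gamma\le\gamma(B^c)+\alpha\int_BG\,d\gamma\le\gamma(B^c)+\alpha\,N(0,sI_d)(B).$$

This proves the bound. Equality holds for $\nu=\delta_0$ and $B=\{\alpha G<1\}$, which is all of $\mathbb R^d$ when $s=1$. Theorem 3 then gives attainment.

For $\nu=\delta_0$, we have $\int\sqrt G\,d\gamma=(4s/(1+s)^2)^{d/4}$. The upper estimate on $\beta^*$ follows from $\min(1,\alpha G)\le\sqrt{\alpha G}$. The lower estimate follows from $\min(1,\alpha G)\ge\alpha\min(1,G)$ and the Cauchy–Schwarz bound $(\int\sqrt G\,d\gamma)^2\le2\int\min(1,G)\,d\gamma$.

(ii) Exactness and (E.4) give $\int\min(1,\alpha G)\,d\gamma\ge\alpha=\int\alpha G\,d\gamma$. So $G\le1/\alpha$ everywhere. A bounded convex function on $\mathbb R^d$ is constant, and hence $G\equiv1$. This forces $s=1$, since $\log G$ is strictly convex when $s>1$. Now (E.4) and $\int\varphi_j\,d\gamma\to\alpha$ imply $\varphi_j\to\alpha$ in $L^1(\gamma)$.

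(iii) By (E.4), $G\ge1/\alpha$ almost everywhere on $K^c$. Apply (F4) to $\log G$. ∎

**Proof of Corollary 2.** (i) The function $H$ is a supremum of even convex functions and is at most $e^{r^2/2}$. It is therefore convex, continuous and nondecreasing on $[0,\infty)$. It is unbounded and $H(0)\le1$, so $r^*$ is well defined.

The average of $G$ over the sphere of radius $r'$ is $\int G_{\nu_{\|b\|},s}(r'e_1)\,\nu(db)\le H(r')$. Also, $\varphi_j(z)\ge\mathbb P(R_{n_j}\le r)$ whenever $\|z\|>r$. Restricting (E.4) to the shell $r<\|z\|<r+\delta$ gives

$$\limsup_j\mathbb P(R_{n_j}\le r)\le\alpha H(r+\delta).$$

Let $\delta\to0$. The statement under $P_{\theta_0}$ follows by contiguity.

For attainment, choose $\rho$ achieving the supremum in $H(r^*)$. It exists because $G_{\nu_\rho,s}(r^*e_1)$ is continuous in $\rho$ and vanishes at infinity. Then $\{G_{\nu_\rho,s}<1/\alpha\}$ is the ball of radius $r^*$. By Theorem 3 and the convexity of $\bar T$, the rescaled set lies between the balls of radii $r^*\pm\delta$ with probability tending to one.

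(ii) Along a further subsequence, the integrand in (E.4) tends to zero almost everywhere. Since $\mathbb E\,\mathrm{Vol}_{n_j}=\int(1-\varphi_j)\,dz$, Fatou's lemma gives the bound.

Vague compactness and Fatou's lemma also show that the minimum defining $v^*$ exists. By convexity, averaging over rotations gives a rotation-invariant minimizer. The corresponding $G$ is not constant, because $v^*<\infty$. Its sublevel sets are thus balls or empty. As in (i), the volume of $\{\bar T<\zeta/\alpha\}$ converges to that of $\{G<\zeta/\alpha\}$, whose mean is $v^*$. ∎

**The numerical values.** Let $d=s=1$, and let $\nu$ be a symmetric minimizer with $\{\alpha G<1\}=(-r,r)$. Differentiating in $\nu$ shows that $\nu$ is supported on the maximizers of

$$b\mapsto\int_{-r}^rG_{\delta_b,1}\,dz=2e^{-b^2/2}\sinh(br)/b.$$

By the product formula for $\sinh$, the logarithm of this function is strictly concave in $b^2$. So $\nu=\nu_\rho$ for some $\rho$, and

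$$v^*/2=\min_{\rho>0}\{r_\rho-\tanh(\rho r_\rho)/\rho\},\qquad\cosh(\rho r_\rho)=e^{\rho^2/2}/\alpha.$$

For Remark 1, put $y=\sqrt{\log(1/\alpha)/d}$ and $w=1+2y+2y^2$, and take $\nu=N(0,(w-1)I_d)$. At $\|z\|^2=dw$, we have $\log G_{\nu,1}=\frac d2(w-1-\log w)\ge dy^2$, because $\log w\le2y$.

## S.5 Proof of Theorem 4

Write $z=(z',z'')\in\mathbb R^d\times\mathbb R^k$, and similarly for other vectors. It suffices to prove the analogues of Theorems 2 and 3, since the corollaries then follow as in Section S.4.

**Rule (4).** The set $\{\theta:\psi\in\mathrm{CI}\}$ is universal, and its profile at $z$ is at least $\varphi_{n,\sigma}(z')$. Apply Theorem 2 in dimension $d+k$. The functions $G_{\nu,s}$ are locally Lipschitz, uniformly in $\nu$. Restricting to bounded $z'$ and $\|z''\|\le\delta$, and then letting $\delta\to0$, we may therefore replace $G_{\nu,s}(z',z'')$ by

$$G_{\nu,s}(z',0)\le s^{-k/2}G_{\nu',s}(z'),$$

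where $\nu'$ is the first marginal of $\nu$.

Conversely, with perturbation law $\nu\otimes\delta_0$, Theorem 3 gives the limit

$$G_{\nu,s}(z')\,s^{-k/2}\exp\{(1-1/s)\|z''\|^2/2\}.$$

For $s>1$, this has a unique minimum in $z''$ at zero. By convexity, $\inf_\eta\bar T$ converges locally uniformly to $s^{-k/2}G_{\nu,s}(z')$. A diagonal argument covers $s=1$.

**Rule (5).** The proof of Lemma 1 now yields the additional factor

$$w=\frac{p_\theta(X^*_{S^c})}{\sup_\eta p_{\psi,\eta}(X^*_{S^c})}\in[0,1]$$

inside the expectation on the right, with $0/0=0$. This factor carries through to (E.2).

For bounded $u$ and $h$, apply (F1) to the redrawn sample, comparing $\theta_h$ with $\theta_{(h',v)}$ for $v$ in a finite grid. Enlarging and refining the grid gives, on $\{\|u\|\le M\}$,

$$w\le\exp\{-\|V''-\tau h''\|^2/(2\tau)\}+o_P(1).$$

The exponential is bounded and Lipschitz, so the two Gaussian replacements of Section S.2 still apply. After them, and given $Y$ and the scheme, $V''-\tau h''$ is normal with covariance $(\tau+\tau^2/\kappa)I_k$ and is independent of $(h',V')$. The conditional mean of the exponential is at most

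$$(2+\tau/\kappa)^{-k/2}=\{\kappa/(1+\kappa)\}^{k/2}.$$

This proves the bound.

Conversely, take $b_j''=0$ in (3). Then $Z''_{S_j^c}-\tau u_j''=-\sqrt{\tau/\kappa}\,\xi_j''+o_P(1)$, and (F2) gives

$$\inf_\eta T_j(\psi(\theta_h),\eta)=t(z_n',\xi_j',b_j')\,e^{-\|\xi_j''\|^2/(2\kappa)}+o_P(1).$$

In the limit, the last factor is independent of the first and has mean $\{\kappa/(1+\kappa)\}^{k/2}$. The left side is log-convex in $\psi$ and at most $T_j(\theta_h)$. The truncation and convexity steps of Section S.3 therefore apply unchanged. ∎

## S.6 Proof of Theorem 5

Condition on the design; the proof of Lemma 1 is unaffected. Put $A=\sum_ix_ix_i^\top$ and $A_S=\sum_{i\in S}x_ix_i^\top$. Let $\hat\theta$ be the full-sample least squares estimator. For $c>0$ and $0<\lambda<1$, take

$$g=c\exp\{-\lambda(\hat\theta-\theta)^\top A(\hat\theta-\theta)/2\}.$$

Since $1\le g+1/(4g)$, Lemma 1 bounds the miscoverage by

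$$\alpha\,\mathbb E\,g(X^*)+\frac{(1-\lambda)^{-d/2}}{4c}.$$

Given the training responses and the redrawn data, $\theta$ is normal with precision $A_S+\sigma^{-2}I_d$. The conditional mean of $g$ is largest when $\hat\theta(X^*)$ equals the mean of this law. Let $a_1,\dots,a_d\in[0,1]$ be the eigenvalues of $A^{-1/2}A_SA^{-1/2}$. Average over the design, let $\sigma\to\infty$, and optimize $c$. The left side $\beta$ of the theorem then satisfies

$$\beta^2\le\alpha(1-\lambda)^{-d/2}\,\mathbb E\prod_{j=1}^d(1+\lambda/a_j)^{-1/2},$$

where a factor with $a_j=0$ is zero.

By convexity, $\log(1+\lambda/a)\ge\log(1+\lambda)+\frac{\lambda}{1+\lambda}(1-a)$. The product is thus at most $(1+\lambda)^{-d/2}e^{-tL}$, where

$$t=\frac{\lambda}{2(1+\lambda)},\qquad L=\sum_j(1-a_j)=\sum_{i\notin S}x_i^\top A^{-1}x_i.$$

The leverages $x_i^\top A^{-1}x_i$ are exchangeable, lie in $[0,1]$ and sum to $d$. Given their unordered values, $L$ is a sum of at least $\tau n$ draws without replacement. Sampling with replacement can only increase the mean of a convex function of the sum (Hoeffding, 1963, Theorem 4). Hence

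$$\mathbb E\,e^{-tL}\le\{1-(d/n)(1-e^{-t})\}^{\tau n}\le\exp\{-\tau d(1-e^{-t})\}.$$

Take $\lambda=\tau/3$. Then $\tau/8\le t\le1/8$, so $1-e^{-t}\ge15\tau/128$. Also $-\frac12\log(1-\lambda^2)\le\tau^2/16$. Therefore $\beta^2\le\alpha\exp(-7\tau^2d/128)$, which implies the stated bound. For an equivariant procedure, the miscoverage does not depend on $\theta$. ∎

## S.7 Supporting Lemmas

**(F1)** Assume (A1), $|A|/n\to c>0$ and $h_n\to h$. Under $P_{\theta_0}$,

$$\log\frac{p_{\theta_{h_n}}(X_A)}{p_{\theta_0}(X_A)}=h^\top Z_A-\frac c2\|h\|^2+o_P(1).$$

The two laws are mutually contiguous, and $Z_A\Rightarrow N(ch,cI_d)$ under $P_{\theta_{h_n}}$. For bounded $f$, the map $\theta\mapsto P_\theta f$ has derivative $P_{\theta_0}[f\dot\ell^\top]$ at $\theta_0$. See van der Vaart (1998, Chapters 6 and 7).

**(F2)** Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Under (A2), the expansion in (F1) is consequently locally uniform. Its maximizer and maximum, over all $h$ or over an affine subspace, agree with those of the quadratic up to $o_P(1)$ (Hjort and Pollard, 1993).

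**(F3)** For a centered ball $B$ and any $b$, $N(b,sI_d)(B)\le N(0,sI_d)(B)$ (Anderson, 1955).

**(F4)** If $f:\mathbb R^d\to\mathbb R$ is convex and $\int e^f\,d\gamma=1$, then $\gamma(f\ge x)\le1-\Phi(\sqrt{2x})$ for $x>0$. This is Theorem 1.4 of Gozlan et al. (2017), who credit it also to R. van Handel.

The last lemma is a local form of the Bernstein–von Mises theorem.

**Lemma 2.** *Assume (A1). Let $Y=X_{1:m}$ with $m/n\to\kappa>0$. There is a statistic $\bar h=\bar h_{n,\sigma}(Y)$ such that*

$$\operatorname{Lim}\ \mathbb E_{n,\sigma}\,d_{\mathrm{TV}}\big(\mathrm{Law}(h\mid Y),\,N(\bar h,I_d/\kappa)\big)=0.$$

*When $m=n$, one may take $\bar h=Z_n$.*

**Proof.** Fix $\sigma$ and let $\pi$ be the prior density. Put

$$\Lambda(h)=p_{\theta_h}(Y)/p_{\theta_0}(Y),\qquad\tilde\Lambda(h)=\exp(h^\top Z_Y-\kappa\|h\|^2/2).$$

By (F1), $\Lambda(h)-\tilde\Lambda(h)\to0$ in $P_{\theta_0}$-probability, $\Lambda(h)$ is uniformly integrable, and $\mathbb E_{\theta_0}\Lambda(h)\to1$. On the event $E_M=\{\|Z_Y\|\le M\}$, the function $\tilde\Lambda$ is bounded. Dominated convergence gives

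$$\mathbb E_{\theta_0}\Big[1_{E_M}\int|\Lambda-\tilde\Lambda|\,\pi\,dh\Big]\to0.$$

Let $\tilde\pi=\tilde\Lambda\pi/\int\tilde\Lambda\pi$ and $\bar\Lambda=\int\Lambda\pi$. Then $\int|\Lambda\pi-\bar\Lambda\tilde\pi|\le2\int|\Lambda-\tilde\Lambda|\pi$. The event $E_M^c$ has small probability under $\mathbb P_{n,\sigma}$ for large $M$, and the part of $\mathbb P_{n,\sigma}$ singular to $P_{\theta_0}$ has vanishing mass. So the expected total variation distance between the posterior and $\tilde\pi$ tends to zero.

The law $\tilde\pi$ is normal with mean $\bar h=Z_Y/(\kappa+\sigma^{-2})$ and covariance $I_d/(\kappa+\sigma^{-2})$. Letting $\sigma\to\infty$ proves the first claim. When $m=n$,

$$Z_n-\bar h=Z_n/(1+\sigma^2)\Rightarrow N\big(0,I_d/(1+\sigma^2)\big),$$

and this limit tends to zero in probability as $\sigma\to\infty$. ∎
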